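# Order barriers for the relaxation rates of modified integrators for ergodic SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low order integrator can approximate the invariant measure of an ergodic stochastic differential equation to any order if its drift is suitably modified. We ask how far the same device can improve the relaxation rates, that is, the nonzero eigenvalues of the generator. We work on the torus, with isotropic additive noise and any smooth nonconstant drift. The maximal order of the stochastic θ-method for the whole spectrum is then two if only the drift is modified, and four if the diffusion is modified as well. Both barriers hold for arbitrary smooth, problem-dependent modifications. They persist for compositions of finitely many Gaussian steps whose covariances are constant and isotropic at leading order. For Brownian dynamics, order four for the spectrum can be combined with any prescribed order for the invariant measure.

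*Keywords:* stochastic differential equations, modified equations, relaxation rates, order barrier, invariant measure.

*AMS subject classification:* 65C30, 60H35, 37M25, 47A55

## 1 Introduction

Let $X(t)$ solve the stochastic differential equation (SDE)
$$dX=f(X)\,dt+dW \tag{1}$$
on the torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, where $f$ is smooth and $W$ is a standard Wiener process. A constant scalar noise amplitude can be removed by rescaling time. The main example is Brownian dynamics, $f=-\nabla V$.

The generator $\mathcal L=\frac12\Delta+f\cdot\nabla$ has discrete spectrum. The eigenvalue zero corresponds to the invariant measure $\mu$, which has a smooth positive density $\rho_\infty$. The other eigenvalues govern the decay of correlations and the transitions between metastable states.

Abdulle, Vilmart and Zygalakis [2] proved that a modification of the drift raises the order of an integrator for the invariant measure to any value, even if its weak order remains one. Their main example is the θ-method with modified coefficients,
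$$X_{n+1}=X_n+h(1-\theta)f_h(X_n)+h\theta f_h(X_{n+1})+\sqrt h\,a_h(X_n)^{1/2}\xi_n. \tag{2}$$
Here $\xi_n\sim\mathcal N(0,I)$, $f_h=f+hf_1+h^2f_2+\cdots$ and $a_h=I+ha_1+h^2a_2+\cdots$. Their construction keeps $a_h=I$, and its algebraic structure is described in [6]. We ask whether the rest of the spectrum can also be captured to arbitrary order in this way.

Let $P_h\phi(x)=\mathbb E(\phi(X_1)\mid X_0=x)$. To an eigenvalue $\lambda$ of $\mathcal L$ of algebraic multiplicity $m$ correspond $m$ eigenvalues $e^{h\lambda_i(h)}$ of $P_h$ with $\lambda_i(h)\to\lambda$ (Lemma 2.4). Set
$$\varepsilon(\lambda,h)=\max_{1\le k\le m}\Big|\sum_{i=1}^m(\lambda_i(h)-\lambda)^k\Big|. \tag{3}$$
The integrator has *spectral order* $q$ if $\varepsilon(\lambda,h)=O(h^q)$ for each fixed $\lambda$. For a simple eigenvalue, (3) is just $|\lambda_1(h)-\lambda|$. In general it is at most $m\max_i|\lambda_i(h)-\lambda|$ for small $h$, so a lower bound for (3) is also one for the individual errors.

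We prove two results.

- If $f$ is not constant, no smooth choice of $f_h$ gives (2) spectral order three with $a_h=I$, and no smooth choice of $f_h,a_h$ gives spectral order five. Infinitely many eigenvalues fail, and composing several such steps does not help (Theorem 3.4).
- The orders two and four are attained. For Brownian dynamics, order four is compatible with weak order two and any order for the invariant measure (Theorem 3.7).

The closest earlier results concern splitting methods with positive time steps. Their order is at most two [16, 17], also after processing [5]; see [3] for SDEs. If one double commutator is admitted, the barrier becomes four, as found by Chin [7] and proved independently in [4]. That commutator goes back to Takahashi and Imada [18], and Forbert and Chin [11] realized it for Langevin equations through a modified Gaussian covariance. We use both ideas to attain order four.

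These splitting barriers concern finitely many scalar coefficients that must work for a whole class of problems. They do not answer our question. Here the SDE is fixed, the corrections are arbitrary functions adapted to it, and only eigenvalues have to be accurate. For the invariant measure, [2] shows that such freedom removes every barrier. We also mention the error estimates for principal eigenvalues of Feynman–Kac semigroups in [10], and the weak order barrier for a single Gaussian step with multiplicative noise in [15].

Our proof combines weak backward error analysis [8] and conjugation, as in processing [13, 19], with a trace invariant of the kind used in spectral geometry [12]. The main point is that this invariant is a sum of squares which no choice of corrections can cancel.

Section 2 relates the numerical eigenvalues to the formal expansion of the integrator. Section 3 contains the barriers and the matching constructions, and Section 4 gives examples. Two proofs are deferred to the Appendix.

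## 2 Preliminaries

### 2.1 Setting

The barriers will be proved for the following class.

**Assumption 2.1.** *One step of the integrator reads*
$$\begin{aligned}X^{(0)}&=X_n,\\ X^{(j)}&=X^{(j-1)}+hf^j_h(X^{(j-1)})+\sqrt h\,a^j_h(X^{(j-1)})^{1/2}\xi^j_n,\qquad j=1,\dots,s,\\ X_{n+1}&=X^{(s)}+hf^{s+1}_h(X^{(s)}),\end{aligned}\tag{4}$$
*with independent $\xi_n^j\sim\mathcal N(0,I)$. The vector fields $f_h^j$ and symmetric matrices $a_h^j$ are $C^\infty$ in $(x,h)\in\mathbb T^d\times[0,h_0]$. Moreover $\sum_jf_0^j=f$ and $a_0^j=\tau_jI$, with constants $\tau_j>0$ of sum one.*

We call the noise *unmodified* if $a^j_h=\tau_jI$ for all $h$. The coefficients may depend on $f$ in any way, for instance through the eigenfunctions of $\mathcal L$.

The method (2) is of the form (4) with $s=1$, the last map being $(\mathrm{id}-\theta hf_h)^{-1}$. A smooth deterministic map $\mathrm{id}+O(h)$ can be merged into the Gaussian stage that follows it. Hence (4) also covers compositions of θ-methods and drift–noise splittings.

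Let $\mathcal D$ be the space of real differential operators with smooth coefficients that annihilate constants, and $\mathcal D_n$ the subspace of order at most $n$. The symbol of $A=\sum c_\alpha(x)\partial^\alpha$ is $\sigma(A)=\sum c_\alpha(x)\zeta^\alpha$, and $\sigma_n(A)$ is its part of degree $n$. For $A\in\mathcal D_n$ and $B\in\mathcal D_m$ we have $[A,B]\in\mathcal D_{n+m-1}$ and
$$\begin{aligned}\sigma_{n+m-1}([A,B])&=\partial_\zeta\sigma_n(A)\cdot\partial_x\sigma_m(B)-\partial_\zeta\sigma_m(B)\cdot\partial_x\sigma_n(A),\\ \sigma([\tfrac12\Delta,A])&=(\zeta\cdot\partial_x+\tfrac12\Delta_x)\,\sigma(A).\end{aligned}\tag{5}$$
We normalize $dx$ to total mass one and write
$$H=\tfrac h2\Delta,\qquad F=hf\cdot\nabla,\qquad DA=[H,A],\qquad \langle A\rangle_n=\int_{\mathbb T^d}\mathbb E\,\sigma_n(A)(x,\xi)\,dx,$$
where $\xi\sim\mathcal N(0,I)$.

By Taylor's formula, $P_h\phi$ has for smooth $\phi$ a uniform asymptotic expansion $P\phi$. Here $P\in I+h\mathcal D[[h]]$ is a formal series with $\log P=h\mathcal L+O(h^2)$. Two series $K,K'$ are *conjugate* if $K'=CKC^{-1}$ for some $C\in I+h\mathcal D[[h]]$.

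**Lemma 2.2.** *Consider a Gaussian stage with mean $T(x)=x+hu_h(x)$ and covariance $h(\tau I+hb_h(x))$. Its series is $e^Ue^{Y+Z}e^{\tau H}+O(h^6)$, where*
$$U=hu_0\cdot\nabla+O(h^2)\in\mathcal D_1[[h]],\qquad Y=\tfrac{h^2}2(b_h\circ T^{-1}):\nabla^2,\qquad Z\in h^4\mathcal D_3[[h]].$$
*With $y=\sigma(Y)$, we have $\sigma_3(Z)=-\frac12\partial_\zeta y\cdot\partial_xy$.*

*Proof.* The series of $\phi\mapsto\phi\circ T$ is an algebra automorphism. Its logarithm $U$ is therefore a derivation, that is, a formal vector field.

The centred noise added after $T$ has symbol $e^ye^{\tau h|\zeta|^2/2}$. The second factor has constant coefficients and splits off on the right as $e^{\tau H}$. Let $Y^{(2)}$ be the operator with symbol $y^2$. The operator with symbol $e^y$ is $I+Y+\frac12Y^{(2)}+O(h^6)$. Its logarithm is $Y+Z+O(h^6)$ with $Z=\frac12(Y^{(2)}-Y^2)$, and Leibniz' rule gives the order and symbol of $Z$. □

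For small $h$, the chain (4) has a continuous positive transition density, so it is ergodic with an invariant measure $\mu^h$. We recall two facts from [2].

**Lemma 2.3** ([2, Lemma 3.4 and Theorem 3.2]).

*(i) For every $A\in\mathcal D$, integration by parts yields $\widetilde A\in\mathcal D_1$ with $\widetilde A^*\rho_\infty=A^*\rho_\infty$.*

*(ii) If $P^*\rho_\infty=\rho_\infty+O(h^{r+1})$, the integrator has order $r$ for the invariant measure: $\int\phi\,d\mu^h-\int\phi\,d\mu=O(h^r)$ for all smooth $\phi$.*

### 2.2 Series expansion of the numerical eigenvalues

Moving the last map in (4) to the beginning of the step replaces $P_h$ by a similar operator and $P$ by a conjugate series. Unmodified noise stays unmodified. Until the end of Section 3.2 we therefore assume $f_h^{s+1}=0$.

Let $R(z)=(z-\mathcal L)^{-1}$ on $L^2(\mathbb T^d)$. The next lemma is proved in the Appendix.

**Lemma 2.4.** *Under Assumption 2.1, set $G_h=(P_h-I)/h$. Then $(z-G_h)^{-1}\to R(z)$ in operator norm as $h\to0$, uniformly on compact subsets of the resolvent set of $\mathcal L$.*

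Fix an eigenvalue $\lambda$ of multiplicity $m$ and a small circle $\Gamma$ around it. The Riesz projection $\Pi_h$ of $G_h$ for $\Gamma$ converges in norm to the Riesz projection $\Pi$ of $\mathcal L$. It thus has rank $m$ for small $h$, which defines the numbers $\lambda_i(h)$ in (3). The range $E$ of $\Pi$ consists of smooth functions.

Let $h\mathcal M$ be any series conjugate to $\log P$, and write
$$\mathcal M=\mathcal L+hM_1+h^2M_2+\cdots.$$
Define the formal series
$$\mathcal R(z)=\sum_{k\ge0}R(z)\big((\mathcal M-\mathcal L)R(z)\big)^k,\qquad \widehat\Pi=\frac1{2\pi i}\oint_\Gamma\mathcal R(z)\,dz.$$
Since $\mathcal R(z)$ inverts $z-\mathcal M$ on $C^\infty[[h]]$, it satisfies the resolvent identity. As usual, $\widehat\Pi$ is then a projection commuting with $\mathcal M$, and the coefficients of $\mathcal R(z)(I-\widehat\Pi)$ are holomorphic at $\lambda$.

The coefficients of $\widehat\Pi$ are residues, so they have finite rank and smooth kernels. The invertible series $\widehat\Pi\Pi+(I-\widehat\Pi)(I-\Pi)=I+O(h)$ intertwines $\Pi$ and $\widehat\Pi$. Hence there is a matrix series $\Lambda\in\mathrm{End}(E)[[h]]$ with
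$$\mathcal M\widehat\Pi|_E=\widehat\Pi|_E\,\Lambda,\qquad \operatorname{tr}\big(\mathcal R(z)^N\widehat\Pi\big)=\operatorname{tr}(z-\Lambda)^{-N}\quad(N\ge1). \tag{6}$$

**Lemma 2.5.** *(i) For each $k\ge1$, the sum $\sum_i(\lambda_i(h)-\lambda)^k$ has the asymptotic expansion $\operatorname{tr}(\Lambda-\lambda)^k$.*

*(ii) If $\mathcal M=\mathcal L+O(h^q)$, the integrator has spectral order $q$. If in addition $\lambda$ is semisimple, then $\lambda_i(h)=\lambda+O(h^q)$ for each $i$.*

*Proof.* Write $P=Ce^{h\mathcal M}C^{-1}$ and $J=C\widehat\Pi|_E$, so that $PJ=Je^{h\Lambda}$. Truncating $J$ and $\Lambda$ after $h^N$ gives
$$P_hJ_N=J_Ne^{h\Lambda_N}+O(h^{N+1})$$
as maps from $E$ to $L^2$. The map $\Pi_hJ_N$ tends to the inclusion of $E$, so it is an isomorphism onto the range of $\Pi_h$ with uniformly bounded inverse.

Applying $\Pi_h$ shows that $P_h$, restricted to this range, is similar to $e^{h\Lambda_N}+O(h^{N+1})$. Taking logarithms, the $\lambda_i(h)$ are the eigenvalues of a matrix $\Lambda_N+O(h^N)$. This proves (i). It also proves (ii), because in that case $\Lambda=\mathcal L|_E+O(h^q)$. □

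## 3 Main results: the maximal order for the spectrum

### 3.1 A necessary condition for high spectral order

We first extract from the eigenvalues a quantity that can be computed from symbols.

**Proposition 3.1.** *Under Assumption 2.1, let $h\mathcal M$ be conjugate to $\log P$. Suppose that either*

- *$q=2$, $M_1\in\mathcal D_1$ and $M_2\in\mathcal D_2$; or*
- *$q=4$, $M_1,M_2\in\mathcal D_2$, $M_3\in\mathcal D_3$ and $M_4\in\mathcal D_4$.*

*If $\varepsilon(\lambda,h)=O(h^{q+1})$ for all but finitely many $\lambda$, then $\langle M_q\rangle_q=0$.*

*Proof.* Let $N=d+2$. The coefficient of $h^q$ in $\mathcal R(z)^N$ is a finite sum of products of $N+k$ resolvents $R(z)$ with operators $M_{j_1},\dots,M_{j_k}$, where $j_1+\dots+j_k=q$. The $N$ products with $k=1$ have order at most $q-2-2N$. By hypothesis, all the others have order at most $q-3-2N$. Every product is therefore of trace class. The trace $\Phi(z)$ of their sum is meromorphic, with poles only at eigenvalues of $\mathcal L$.

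*Step 1: the poles.* By (6), the principal part of $\Phi$ at $\lambda$ is the coefficient of $h^q$ in
$$\operatorname{tr}(z-\Lambda)^{-N}=\sum_{k\ge0}\binom{N+k-1}{k}\frac{\operatorname{tr}(\Lambda-\lambda)^k}{(z-\lambda)^{N+k}}.$$
The term $k=0$ does not contribute. If $\varepsilon(\lambda,h)=O(h^{q+1})$, no term contributes, by Lemma 2.5(i) and Newton's identities. Thus $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is entire and $\Phi_1$ is rational with $\Phi_1(z)=O(|z|^{-N-1})$ at infinity.

*Step 2: large $z$.* Fix $\eta>0$ and take $|z|$ large with $|\arg z|\le\pi-\eta$. Put $\Omega=(|z|-\frac12\Delta)^{1/2}$, and measure orders of operators in the norms $\|\Omega^n\phi\|$, $n\in\mathbb Z$, with bounds uniform in $z$.

In this sense an element of $\mathcal D_n$ has order $n$, and $R_0(z)=(z-\frac12\Delta)^{-1}$ has order $-2$. The operator $f\cdot\nabla R_0(z)$ has order $-1$, hence norm $O(|z|^{-1/2})$ on each of these spaces. By the Neumann series, $R(z)$ has order $-2$ and $R(z)-R_0(z)$ has order $-3$.

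An operator of order $-\nu<-d$ has trace norm at most $C\operatorname{tr}\Omega^{-\nu}\le C'|z|^{(d-\nu)/2}$. Consequently
$$\Phi(z)=N\operatorname{tr}\big(M_qR_0(z)^{N+1}\big)+O\big(|z|^{(d+q-3)/2-N}\big),$$
and $\Phi(z)\to0$ in the sector.

Let $\bar\sigma$ and $\bar\sigma_q$ be the means over $x$ of $\sigma(M_q)$ and $\sigma_q(M_q)$. The trace on the right equals $\sum_{k\in\mathbb Z^d}\bar\sigma(ik)(z+|k|^2/2)^{-N-1}$. Convergence of Riemann sums gives
$$\lim_{z\to+\infty}z^{N+1-(d+q)/2}\,\Phi(z)=N\,i^q\int_{\mathbb R^d}\frac{\bar\sigma_q(k)\,dk}{(1+|k|^2/2)^{N+1}}=c\,\langle M_q\rangle_q. \tag{7}$$
The last equality holds with a constant $c\ne0$, by homogeneity and polar coordinates.

*Step 3: $\Phi_0$ vanishes.* Fix $z_0$ in the resolvent set. The operator $R(z_0)$ lies in a Schatten class. By Carleman's inequality for regularized determinants [9, Section XI.9], there is a function $\delta\not\equiv0$ such that $\delta(z)$ and $\delta(z)R(z)$ are entire of finite order, the latter with values in the bounded operators on $L^2$. The identity
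$$R(z)=\sum_{j<2n}(z_0-z)^jR(z_0)^{j+1}+(z_0-z)^{2n}R(z_0)^nR(z)R(z_0)^n$$
extends this to the Sobolev norms $H^k\to H^{k+2}$ for all $k\in\mathbb Z$. So $\delta^{N+q}\Phi$ is entire of finite order.

The entire function $\Phi_0$ is therefore a quotient of entire functions of finite order, and has finite order itself. For small $\eta$, the Phragmén–Lindelöf principle bounds it in the sector omitted in Step 2. Liouville's theorem now gives $\Phi_0=0$. Hence $\Phi(z)=O(|z|^{-N-1})$, and the limit (7) is zero. □

### 3.2 Order barriers

We now show that $\langle M_q\rangle_q$ is positive. In this subsection, series are taken modulo $h^6$. Define
$$\mathfrak g_w=\Big\{\sum_{j\ge1}h^jA_j:\ A_j\in\mathcal D_{j+1-w}\Big\},$$
with $\mathcal D_n=0$ for $n\le0$. Then $H\in\mathfrak g_0$, $F\in\mathfrak g_1$ and $[\mathfrak g_w,\mathfrak g_{w'}]\subset\mathfrak g_{w+w'}$. For $p=1,2$, set
$$\ell_p\Big(\sum_jh^jA_j\Big)=\langle A_{2p+1}\rangle_{2p},\qquad \omega_p(A,B)=\ell_p([A,B]).$$
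The functional $\ell_p$ vanishes on $\mathfrak g_3$. By the second identity in (5), it also vanishes on the range of $D$. In particular,
$$\omega_p(DA,B)+\omega_p(A,DB)=0. \tag{8}$$

**Lemma 3.2.** *The quadratic form $Q_p(A)=\omega_p(DA,A)$ on $h^p\mathcal D_p$ depends only on $\sigma_p(A)$. For a vector field $u$ and a symmetric matrix field $b$,*
$$\begin{aligned}Q_1(hu\cdot\nabla)&=\int\big(|\nabla u|^2+2(\operatorname{div}u)^2\big)dx,\\ Q_2(h^2b:\nabla^2)&=\int\big(2|\nabla b|^2+4|\operatorname{div}b|^2+|\nabla\operatorname{tr}b+2\operatorname{div}b|^2\big)dx.\end{aligned}$$
*Moreover $Q_1(F)\ge\int|\nabla f|^2dx$ and $Q_2(DF)\ge\int|\nabla^2f|^2dx$.*

*Proof.* Write $\sigma_p(A)=h^py$. By (5), $Q_p(A)$ is the mean, over $x$ and $\zeta=\xi$, of
$$\partial_\zeta(\zeta\cdot\partial_xy)\cdot\partial_xy-\partial_\zeta y\cdot\partial_x(\zeta\cdot\partial_xy).$$
Integration by parts in $x$ replaces this expression by
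$$|\partial_xy|^2+2(\zeta\cdot\partial_xy)\sum_i\partial_{x_i}\partial_{\zeta_i}y.$$
For $y=u\cdot\zeta$ we obtain $Q_1$. For $y=\zeta^Tb\zeta$, the two terms have Gaussian means
$$|\nabla\operatorname{tr}b|^2+2|\nabla b|^2\qquad\text{and}\qquad4\operatorname{div}b\cdot(\nabla\operatorname{tr}b+2\operatorname{div}b).$$
Completing the square gives $Q_2$. Finally, $DF$ corresponds to $b=\frac12(f'+f'^T)$, for which $\int2|\nabla b|^2=\int(|\nabla^2f|^2+|\nabla\operatorname{div}f|^2)$. □

**Proposition 3.3.** *Under Assumption 2.1, $\log P$ is conjugate to a series $h\mathcal M$ whose coefficients have the orders required in Proposition 3.1 for $q=4$, and*
$$\langle M_4\rangle_4\ge\frac{Q_2(DF)}{1440}\sum_{j=1}^s\tau_j^5. \tag{9}$$
*If the noise is unmodified, they also have the orders required for $q=2$, and*
$$\langle M_2\rangle_2\ge\frac{Q_1(F)}{24}\sum_{j=1}^s\tau_j^3. \tag{10}$$

*Proof.* Fix $p\in\{1,2\}$, assume unmodified noise if $p=1$, and drop the index from $\ell_p$ and $\omega_p$.

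*Step 1: only the leading coefficients matter.* Let $\mathfrak n=\mathfrak g_2\cap\ker\ell$. We have $[\mathbb RH+\mathfrak g_1,\mathfrak g_2]\subset\mathfrak n$. Thus $\mathfrak n$ is an ideal of the nilpotent Lie algebra $\mathbb RH+\mathfrak g_1$, and $\mathfrak g_2$ is central in the quotient. We write $\equiv$ for equality in this quotient and in its Baker–Campbell–Hausdorff (BCH) group.

With $a_h^j=\tau_jI+hb_h^j$, put
$$S^j=S_1^j+S_2^j,\qquad S_1^j=hf_0^j\cdot\nabla,\qquad S_2^j=\tfrac{h^2}2b_0^j:\nabla^2.$$
Apply Lemma 2.2 to stage $j$. Modulo $\mathfrak g_3$,
$$\log(e^Ue^{Y+Z})-S^j=(U+Y-S^j)+Z+\tfrac12[U,Y].$$
The right side lies in $\mathfrak g_2$. Its coefficients have order at most three, and at most one if the noise is unmodified. It therefore lies in $\mathfrak n$, and
$$P\equiv e^{S^1}e^{\tau_1H}\cdots e^{S^s}e^{\tau_sH}.$$

*Step 2: averaging.* Let $t_j=\tau_1+\dots+\tau_{j-1}$ and $\bar S=\sum_jS^j$. Consider, in the sense of distributions on $\mathbb R/\mathbb Z$, the equation
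$$B'(t)+DB(t)=\bar S-\sum_jS^j\delta_{t_j}. \tag{11}$$
It has a solution $B=B_1+\dots+B_5$ in which each $B_n(t)\in h^n\mathcal D_n$ is piecewise polynomial and has mean zero. Indeed, (11) prescribes $B_n'$ in terms of $B_{n-1}$, and the prescribed value has mean zero by induction.

Since $B(t_j-)=B(t_j+)+S^j$, the BCH formula gives
$$e^{S^j}e^{B(t_j+)}\equiv e^{B(t_j-)}e^{\frac12[S^j,B(t_j+)]}.$$
Between the points $t_j$, the product $\Psi(t)=e^{tH}e^{B(t)}$ satisfies
$$\Psi^{-1}\Psi'\equiv H+DB+B'+\tfrac12[DB+B',B]=H+\bar S+\tfrac12[\bar S,B].$$
The last commutator is central, so integration yields
$$e^{\tau_jH}e^{B(t_{j+1}-)}\equiv e^{B(t_j+)}\exp\Big(\tau_j(H+\bar S)+\tfrac12\int_{t_j}^{t_{j+1}}[\bar S,B]\,dt\Big).$$
Chaining these identities and using $\int_0^1B\,dt=0$, we obtain
$$h\mathcal M:=e^{-B(0-)}(\log P)e^{B(0-)}\equiv H+\bar S+\tfrac12\sum_j[S^j,B(t_j+)].$$
Hence $h\mathcal M\in h\mathcal L+\sum_jS_2^j+\mathfrak g_2$, which gives the asserted orders. Moreover,
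$$2\langle M_{2p}\rangle_{2p}=\sum_j\omega\big(S^j,B(t_j+)\big). \tag{12}$$

*Step 3: a sum of squares.* The form $\omega$ only pairs powers of $h$ whose exponents add up to $2p+1$. Let $p=2$. By (11),
$$\sum_jS_1^j\delta_{t_j}=F-B_1',\qquad \sum_jS_2^j\delta_{t_j}=\sum_jS_2^j-B_2'-DB_1.$$
The functions $B_3,B_4$ are continuous with mean zero, and $B_3'=-DB_2$, $B_4'=-DB_3$. Integrating by parts in $t$, the sum (12) becomes
$$\begin{aligned}\sum_j\big(\omega(S_1^j,B_4(t_j))+\omega(S_2^j,B_3(t_j))\big)&=\int_0^1\big(\omega(B_1,B_4')+\omega(B_2,B_3')-\omega(DB_1,B_3)\big)dt\\&=\int_0^1Q_2(B_2)\,dt.\end{aligned}$$
The first and third terms under the integral cancel by (8).

For $p=1$ we have $S_2^j=0$, so $B_2$ is continuous and $B_2'=-DB_1$. The sum (12) is then $\int_0^1\omega(B_1,B_2')\,dt=\int_0^1Q_1(B_1)\,dt$.

*Step 4: the lower bound.* On $(t_j,t_{j+1})$, the function $B_1$ is affine with slope $F$, and $B_2$ is quadratic with leading coefficient $-\frac12DF$. These two coefficients do not depend on the integrator.

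Expand $B_p$ in Legendre polynomials on this interval. Since $Q_p\ge0$, the integral of $Q_p(B_p)$ is at least the contribution of the top degree. The monic Legendre polynomials of degrees one and two have squared norms $\tau_j^3/12$ and $\tau_j^5/180$. Summing over $j$ gives (10) and (9). □

**Theorem 3.4.** *Let $f$ be smooth and not constant, and let the integrator satisfy Assumption 2.1. Then $\mathcal L$ has infinitely many eigenvalues $\lambda$ for which*
$$\liminf_{h\to0}h^{-4}\,\varepsilon(\lambda,h)>0.$$
*If the noise is unmodified, the same holds with $h^{-2}$ in place of $h^{-4}$.*

*Proof.* By Lemma 3.2, the right sides of (9) and (10) are positive. Take $q=4$, or $q=2$ for unmodified noise. Proposition 3.1 gives infinitely many $\lambda$ for which $\varepsilon(\lambda,h)$ is not $O(h^{q+1})$. For each of them, Lemma 2.5(i) shows that one of the sums in (3) has a leading term $ch^j$ with $c\ne0$ and $j\le q$. □

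**Remark 3.5.** By Lemma 2.5(ii), no integrator satisfying Assumption 2.1 has local weak order five for any nonconstant $f$, even after conjugation by a processor in $I+h\mathcal D[[h]]$. In contrast, one chosen simple real eigenvalue can be matched to any order, by replacing $h$ with $h(1+c_1h+c_2h^2+\cdots)$. The obstruction concerns the spectrum as a whole.

### 3.3 Integrators of maximal order based on modified equations

We return to the θ-method (2) and write
$$\log P=h\mathcal L+h^2L_1+h^3L_2+\cdots.$$
By Lemma 2.2, $P=e^Ue^{Y+Z}e^He^{\widetilde U}+O(h^6)$. Here $U$ corresponds to $\mathrm{id}+(1-\theta)hf_h$, and $\widetilde U=\theta F+O(h^2)\in\mathcal D_1[[h]]$ to $(\mathrm{id}-\theta hf_h)^{-1}$. Set
$$S=\log(e^{\widetilde U}e^Ue^Y)=F+h^2S_2+h^3S_3+h^4S_4+O(h^5).$$
BCH terms containing $Y$ twice are $O(h^5)$. Hence $S_2,S_3,S_4\in\mathcal D_2$, and $\sigma_2(S_2)=\frac12\zeta^Ta_1\zeta$.

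For $j\ge1$, adding $h^ju$ to $f_h$ and $h^jb$ to $a_h$ changes both $S$ and $\log P$ by
$$h^{j+1}\big(u\cdot\nabla+\tfrac12b:\nabla^2\big)+O(h^{j+2}). \tag{13}$$
So any element of $\mathcal D_2$ can be added at any given order.

The symmetric BCH formula [13, Section III.4] gives
$$\log\big(e^{(S+Z)/2}e^He^{(S+Z)/2}\big)=H+S+Z+\tfrac1{24}[DS,S]+\tfrac1{12}[H+S,DS]+O(h^5).$$
Conjugation by $e^{DS/12}$ removes the last commutator. With $C=e^{DS/12}e^{-(S+Z)/2}e^{\widetilde U}$, we conclude that
$$C(\log P)C^{-1}=H+S+Z+\tfrac1{24}[DS,S]+O(h^5). \tag{14}$$

The unmodified θ-method has $L_1=(\theta-\frac12)\big((\mathcal Lf)\cdot\nabla+f':\nabla^2\big)$, see [2, Example 2.3]. By (13), the choice
$$f_1=(\tfrac12-\theta)\mathcal Lf,\qquad a_1=(\tfrac12-\theta)(f'+f'^T) \tag{15}$$
gives $L_1=0$, that is, weak order two, as in [1].

**Lemma 3.6.** *Let $f=-\nabla V$ or $\theta=\frac12$, and assume (15). Whatever the higher coefficients of $f_h$ and $a_h$, there are $C_2,C_3\in\mathcal D$ with*
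$$L_j-[\mathcal L,C_j]\in\mathcal D_2,\qquad C_j^*\rho_\infty=0,\qquad j=2,3.$$

*Proof.* The Jacobi identity gives
$$[DS,S]=[DF,F]+h^2D[S_2,F]+2h^2[DF,S_2]+O(h^5).$$
The first term has order at most two. So has the third, because $y_0=\sigma_2(S_2)=(\frac12-\theta)\zeta^Tf'\zeta$ is proportional to $\sigma_2(DF)$.

The coefficient of $h^4$ in $Z$ has principal symbol $-\frac12\partial_\zeta y_0\cdot\partial_xy_0$. This vanishes if $\theta=\frac12$. If $f=-\nabla V$, the symmetry of $\nabla^3V$ shows that it equals
$$-\tfrac12(\tfrac12-\theta)^2\,\zeta\cdot\partial_x|f'\zeta|^2.$$
By (5), the coefficient of $h^4$ in (14) therefore lies in
$$[\tfrac12\Delta,\mathcal D_2]+\mathcal D_2=[\mathcal L,\mathcal D_2]+\mathcal D_2.$$
The lower coefficients lie in $\mathcal D_2$. A further conjugation by an element of $I+h^3\mathcal D_2$ thus brings (14) into $\mathcal D_2[[h]]+O(h^5)$.

Conjugation by $e^{(1/2-\theta)F}$ preserves this set. Since $C=I+(\theta-\frac12)F+O(h^2)$, the total conjugator then has the form $I+h^2C_2+h^3C_3+\cdots$. It maps $\log P$ to
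$$h\mathcal L+h^3(L_2-[\mathcal L,C_2])+h^4(L_3-[\mathcal L,C_3])+O(h^5), \tag{16}$$
which proves the first property.

Finally, replace $C_j$ by $C_j-\widetilde C_j$, with $\widetilde C_j\in\mathcal D_1$ from Lemma 2.3(i). This gives the second property and keeps the first, because $[\mathcal L,\mathcal D_1]\subset\mathcal D_2$. □

**Theorem 3.7.** *Consider (2) for the SDE (1) with smooth $f$ and $\theta\in[0,1]$.*

*(i) The choice $f_h=f+h(\frac12-\theta)f'f$, $a_h=I$ has spectral order two.*

*(ii) There are $f_h,a_h$, polynomial in $h$, for which (2) has spectral order four.*

*(iii) Let $f=-\nabla V$ or $\theta=\frac12$. For every $r\ge1$, there are such $f_h,a_h$ for which (2) has at once weak order two, spectral order four and order $r$ for the invariant measure.*

*If $f=-\nabla V$, every individual $\lambda_i(h)$ converges with the stated spectral order.*

*Proof.* (i) The series $e^{\widetilde U}e^U$ belongs to the map $x+hf+h^2(f_1+\theta f'f)+O(h^3)$. For the given $f_1$, this map agrees with the flow of $f$ up to $O(h^3)$. So $S_2=0$, and (14) equals $h\mathcal L+O(h^3)$. Lemma 2.5(ii) applies.

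(ii) Keep this $f_1$ and $a_1=0$, so that $Z=O(h^6)$. By (13), we can choose $f_2,a_2$ and then $f_3,a_3$ such that $S=F-\frac1{24}[DF,F]+O(h^5)$. This is the Takahashi–Imada correction [18], and (14) becomes $h\mathcal L+O(h^5)$.

(iii) Start from (15). By Lemma 3.6 and (13), choose $f_2,a_2$ so that $L_2=[\mathcal L,C_2]$ with $C_2^*\rho_\infty=0$. Apply the lemma to the new method, and choose $f_3,a_3$ so that $L_3=[\mathcal L,C_3]$ with $C_3^*\rho_\infty=0$. This leaves $L_2$ unchanged. Now (16) equals $h\mathcal L+O(h^5)$, so the spectral order is four.

Since $\mathcal L^*\rho_\infty=0$, we also have $L_2^*\rho_\infty=L_3^*\rho_\infty=0$. For $j=4,\dots,r-1$ we proceed as in [2]: Lemma 2.3(i) and (13) provide $f_j$ with $L_j^*\rho_\infty=0$. These corrections do not alter $L_1,L_2,L_3$. Then $P^*\rho_\infty=\rho_\infty+O(h^{r+1})$, and Lemma 2.3(ii) applies.

If $f=-\nabla V$, then $\mathcal L$ is self-adjoint in $L^2(\mu)$. All its eigenvalues are semisimple, which gives the last assertion. □

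For Brownian dynamics we have $\nabla\log\rho_\infty=2f$, so all these corrections are polynomials in the derivatives of $V$. For a general drift, those of part (iii) also involve $\rho_\infty$, as in [2].

## 4 Examples

### 4.1 A linear illustration

The Ornstein–Uhlenbeck process $dX=-\gamma X\,dt+dW$ on $\mathbb R$ lies outside our setting, but it shows that the two notions of accuracy can conflict. Its eigenvalues are $-n\gamma$. The Euler–Maruyama method with drift $-\gamma_hx$ has the eigenvalues $(1-h\gamma_h)^n$ on polynomials.

For $\gamma_h=\gamma$, the numerical relaxation rate is $\gamma+\frac12h\gamma^2+O(h^2)$. The choice $1-h\gamma_h=\sqrt{1-2h\gamma}$ of [2, Section 5.1] samples the invariant measure exactly, but its rate is $\gamma+h\gamma^2+O(h^2)$. Removing the bias has doubled the leading error in the rate.

A modified variance makes both exact. This is consistent with (9), whose right side involves only second derivatives of $f$.

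### 4.2 Nonlinear case: a modified trapezoidal rule of order four

For $\theta=\frac12$ the coefficients are short enough to display. We write $\operatorname{sym}b=\frac12(b+b^T)$ and let scalar operators act entrywise. The verification is in the Appendix.

**Proposition 4.1.** *Let $f=-\nabla V$ on $\mathbb T^d$ and $\theta=\frac12$. Take $f_h=f+h^2f_2+h^3f_3$ and $a_h=I+h^2a_2+h^3a_3$, where*
$$\begin{aligned}f_2&=\tfrac1{12}\big(f''(f,f)-f'f'f+(\Delta f)'f\big)-\tfrac1{24}f'\Delta f+\tfrac1{48}\Delta^2f,\\ a_2&=\tfrac1{12}\big(2\mathcal L(f')-(f')^2\big),\\ f_3&=\tfrac14(a_2:\nabla^2)f-\tfrac12(\mathcal Lw-f'w),\\ a_3&=\operatorname{sym}(f'a_2-w'),\qquad w=a_2f+\tfrac12\operatorname{div}a_2.\end{aligned}$$
*Then (2) has weak order two, and order four both for the invariant measure and for every eigenvalue.*

## 5 Conclusion

For SDEs with isotropic additive noise on the torus, modified equations improve the invariant measure without limit, but the whole spectrum only up to a fixed order. For every nonconstant drift and integrators of the form (4), that order is two with drift corrections and four with drift and diffusion corrections. A higher order requires leaving this class, for example through non-Gaussian increments. We have not treated multiplicative noise, underdamped Langevin dynamics or unbounded domains.

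## 6 Appendix

*Proof of Lemma 2.4.* Let $\Theta_j\phi=\phi\circ(\mathrm{id}+hf_h^j)$. A change of variables gives $\|\Theta_j\|\le1+Ch$ on $L^2$. The centred Gaussian densities with covariances $ha_h^j(x)$ and $h\tau_jI$ differ by at most $Ch$ times the density with covariance $2h\tau_jI$. Hence, in operator norm,
$$P_h=\Theta_1e^{\tau_1h\Delta/2}\cdots\Theta_se^{\tau_sh\Delta/2}+O(h). \tag{17}$$
In particular $\|P_hu\|\le\|e^{\tau_sh\Delta/2}u\|+Ch\|u\|$. For a large real $z_0$ in the resolvent set of $\mathcal L$, the Cauchy–Schwarz and Young inequalities give
$$\operatorname{Re}\big((z_0-G_h)u,u\big)\ge\|u\|^2+\sum_{k\in\mathbb Z^d}\frac{1-e^{-\tau_sh|k|^2}}{2h}|\hat u_k|^2. \tag{18}$$
So $z_0-G_h$ is invertible, with inverse of norm at most one.

For smooth $\phi$, the adjoint of each factor in (17) moves $\phi$ by $O(h)$ in $L^2$. Thus $G_h^*\phi$ is bounded. Since $G_h\psi\to\mathcal L\psi$ for smooth $\psi$, it follows that $G_h^*\phi\to\mathcal L^*\phi$ weakly.

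Let $h_n\to0$, let $v_n\to v$ weakly, and set $u_n=(z_0-G_{h_n})^{-1}v_n$. By (18),
$$\limsup_n\sum_{|k|\ge K}|\hat u_{n,k}|^2\le CK^{-2},$$
so $(u_n)$ is precompact. Passing to the limit in $(u_n,(z_0-G_{h_n}^*)\phi)=(v_n,\phi)$ shows that every limit point solves $(z_0-\mathcal L)u=v$. Therefore $u_n\to R(z_0)v$.

As $R(z_0)$ is compact, also $R(z_0)v_n\to R(z_0)v$. Every bounded sequence has a weakly convergent subsequence, so this proves norm convergence at $z_0$. Norm resolvent convergence at one point extends to compact subsets of the resolvent set [14, Chapter IV, §§2–3]. □

*Proof of Proposition 4.1.* Define
$$C_2=\tfrac1{12}\rho_\infty^{-1}\operatorname{div}(\rho_\infty f'\nabla\,\cdot\,),\qquad C_3=-\tfrac14\rho_\infty^{-1}\operatorname{div}(\rho_\infty a_2\nabla\,\cdot\,).$$
Both satisfy $C_j^*\rho_\infty=0$. By the proof of Theorem 3.7(iii), it suffices to check $L_j=[\mathcal L,C_j]$ for $j=2,3$. We use, for symmetric $b$, the identity
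$$[u\cdot\nabla+b:\nabla^2,\,v\cdot\nabla]=\big(v'u-u'v+(b:\nabla^2)v\big)\cdot\nabla+\big(v'b+bv'^T-(v\cdot\nabla)b\big):\nabla^2. \tag{19}$$
Here $Z=O(h^6)$ and $Y=h^3Y_3+h^4Y_4+O(h^5)$, with
$$Y_3=\tfrac12a_2:\nabla^2,\qquad Y_4=\big(\tfrac12a_3-\tfrac14(f\cdot\nabla)a_2\big):\nabla^2.$$

The series $e^{\widetilde U}e^U$ belongs to the implicit midpoint rule for $f_h$. Therefore $S_2=0$ and
$$S_3=\big(f_2+\tfrac1{12}f'f'f-\tfrac1{24}f''(f,f)\big)\cdot\nabla+Y_3.$$
Since $\widetilde U=\frac12F+\frac{h^2}8f'f\cdot\nabla+O(h^3)$, the conjugator in (14) is $I+h^2(C_2-v\cdot\nabla)+O(h^3)$ with $v=\frac1{24}(f'f+\Delta f)$. Hence $L_2=[\mathcal L,C_2]$ is equivalent to
$$S_3=[\mathcal L,v\cdot\nabla]-\tfrac1{24}h^{-3}[DF,F].$$
By (19), the right side equals
$$\tfrac1{24}\big(f''(f,f)+2(\Delta f)'f-f'\Delta f+\tfrac12\Delta^2f\big)\cdot\nabla+\tfrac1{24}\big(2\mathcal L(f')-(f')^2\big):\nabla^2,$$
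which gives the stated $f_2$ and $a_2$.

If $f_3$ is omitted, replacing $h$ by $-h$ inverts the series $e^Ue^{H+h^3Y_3}e^{\widetilde U}$, so its logarithm has no $h^4$ term. Comparison with $P$ gives
$$L_3=f_3\cdot\nabla+Y_4+\tfrac12[Y_3,\tfrac12\Delta].$$
As $C_3=-\frac12(Y_3+w\cdot\nabla)$, the identity $L_3=[\mathcal L,C_3]$ reads
$$f_3\cdot\nabla+Y_4=\tfrac12[Y_3,f\cdot\nabla]-\tfrac12[\mathcal L,w\cdot\nabla].$$
By (19), this holds for the stated $f_3$ and $a_3$. □
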